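# A Faster Deterministic Approximation Algorithm for Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dagum and Luby showed that inference in belief networks without extreme conditional probabilities has a polynomial-time randomized approximation. For $n$-node networks of constant depth $d$, with polynomial-size tables and a constant number of evidence nodes, they also gave a deterministic approximation that takes time $2^{O((\log n)^{10d+16})}$. The best deterministic bound that we know for this class is $2^{O((\log n)^d)}$. It comes from summing over all ancestors of the query, and current pseudorandom generators for constant-depth circuits do not improve it.

We roughly halve the exponent. Under the same hypotheses, we approximate inference probabilities deterministically, within any inverse-polynomial relative error, in time $2^{O((\log n)^{(d+1)/2})}$ for odd $d$ and $2^{O((\log n)^{d/2+1}/\log\log n)}$ for even $d$. If the inverse error and the local variance bound are polylogarithmic, the time for even $d$ falls to $2^{O((\log n)^{d/2}\log\log n)}$. The same construction lets the polynomial-time randomized algorithm run on correspondingly few random bits.

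We also prove that lowering the exponent below $d/2$, at any one depth $d\ge3$, would give a superquadratic formula lower bound for $\mathbf{E}^{\mathbf{NP}}$ over the full binary basis.

**Keywords:** Bayesian inference, approximation, belief networks, derandomization

## 1 Approximation Algorithms

A belief network specifies a joint distribution by a directed acyclic graph and one conditional-probability table per node. Inference in such a network is **NP**-hard to perform exactly [5] and even approximately [6]. Dagum and Luby [7] identified a broad class in which approximation is easy. The *local variance bound* (LVB) of a network is the largest ratio between two conditional probabilities of the same value of the same node. If the LVB is polynomial and the number of observed nodes is constant, their *bounded-variance algorithm*, a form of likelihood weighting [8, 19], solves the following problem in randomized polynomial time.

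INSTANCE: A belief network on $n$ binary nodes with rational tables, a hypothesis $X=x$, evidence $\mathcal E=e$, and a rational $0<\epsilon\le1$.

RELATIVE APPROXIMATION: A number between $1-\epsilon$ and $1+\epsilon$ times $\mathbf{Pr}[X=x\mid\mathcal E=e]$.

An *absolute* approximation need only lie within $\epsilon$ of the probability. We write $N$ for the length of the input and $t\ge2$ for a bound on the number of parents of a node. We write $d\ge2$ for a bound on the *depth*, the number of arcs on a longest directed path. Logarithms are to base 2. Tables of polynomial size, as assumed in [7], have $t=O(\log n)$.

For constant depth, Dagum and Luby derandomized their algorithm with Nisan's generator [17], obtaining time $2^{O((\log n)^{10d+16})}$ [7, Theorem 6]. Two known methods improve that bound.

The first is to substitute a later generator. Lyu's generator [14] fools circuits of depth $D$ and size $S$ with error $\eta$, using $O(\log^{D-1}S\,\log(S/\eta)\log\log S)$ bits. The direct simulation of a network by a circuit has $D\ge d+1$, so this route needs more than $(\log n)^{d+1}$ bits.

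The second is simpler and faster. Nodes that are not ancestors of the query can be discarded [1]. Only $O(t^d)$ nodes remain, and summing over their values takes time $2^{O((\log n)^d)}$. Derandomization under additional parameter restrictions has also been studied [12]. For the whole class, however, we know of no earlier deterministic algorithm with an exponent below $d$, even for constant error.

We give such an algorithm. The table compares running times for constant depth and a constant number of evidence nodes.

| Method | LVB and $1/\epsilon$ | Logarithm of the running time |
|---|---|---|
| Dagum and Luby [7] | polynomial | $O((\log n)^{10d+16})$ |
| Summation over ancestors | arbitrary | $O((\log n)^{d})$ |
| This paper, $d$ odd | polynomial | $O((\log n)^{(d+1)/2})$ |
| This paper, $d$ even | polynomial | $O((\log n)^{d/2+1}/\log\log n)$ |
| This paper, $d$ even | polylogarithmic | $O((\log n)^{d/2}\log\log n)$ |

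At depth 2, for example, the last row gives time $n^{O(\log\log n)}$ in place of $n^{O(\log n)}$. Our general result, Theorem 6, allows any depth, any in-degree and any number of evidence nodes. It also allows extreme conditional probabilities.

We then show that these exponents are tied to circuit lower bounds. At polylogarithmic accuracy our exponent is $\lceil d/2\rceil+o(1)$. For $d\ge3$, any smaller constant would give a formula lower bound beyond that of Nechiporuk [15] when $d$ is even, and beyond that of Hrubeš and Rao [10] when $d$ is odd.

## 2 Random Versus Pseudorandom Samples

One simulation of the relevant part of a network makes up to about $t^d$ random choices. A *generator* produces all these choices from a short seed while nearly preserving the mean of the quantity being scored. Averaging over every seed then gives a deterministic algorithm. To beat summation over ancestors, the seed must be much shorter than $t^d$.

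Our generator follows a scheme of Impagliazzo, Meka and Zuckerman [11], which builds on the recycling of random bits by Nisan and Zuckerman [18]. The random choices are divided into blocks. Suppose that fixing all choices outside a block leaves one of only a few possible functions of that block. Then one long random string can serve all the blocks, and each block needs only a short seed of its own. For formulas of size $S$ over a fixed basis, this scheme gives seed length $S^{1/2+o(1)}$ [11]. That theorem does not help directly here, because a single table on $t$ parents may need a formula of size nearly $2^t$.

Counting the functions left on a block is Nechiporuk's method [15]. Hrubeš and Rao [10] proved lower bounds for depth-two circuits and for formulas with arbitrary gates of large fan-in, and our count is in the spirit of their work. Coloring the variables to form blocks goes back at least to Luby and Veličković [13].

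What we add is a partition and a count suited to belief networks. We cut the network near half its depth and describe the effect of a block by small truth tables of *interventions* on its nodes. This description has length proportional to the size of the upper half, even though every internal node has its own real-valued noise. We find the partition deterministically. The bound holds for every block and every setting of the other choices, which permits errors exponentially small in $t$.

## 3 Randomized Approximation

We first recall the quantity that the bounded-variance algorithm estimates. We then construct the generator and use it in that algorithm.

### 3.1 The Bounded-Variance Estimator

It suffices to approximate $\mathbf{Pr}[\mathcal W=w]$ for a set $\mathcal W=\{W_1,\dots,W_k\}$. Indeed, estimates of $\mathbf{Pr}[X=x,\mathcal E=e]$ and $\mathbf{Pr}[\mathcal E=e]$ with relative error $\epsilon/3$ have a ratio with relative error at most $\epsilon$.

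Write $\pi(v)$ for the parents of $v$. Let $\mathrm u_i$ and $\mathrm l_i$ be the largest and smallest values of $\mathbf{Pr}[W_i=w_i\mid\pi(W_i)]$. We assume $\mathrm u_i>0$, since otherwise the answer is 0.

Substitute $w$ into all tables and delete the arcs that leave $\mathcal W$. Then delete every node outside $\mathcal W$ that has no directed path to $\mathcal W$. In Sections 3 and 4, parents and paths refer from now on to this reduced graph. The remaining nodes outside $\mathcal W$ form a belief network $\mathcal Z$. For an instantiation $z$ drawn from that network, put

$$\zeta(z)=\prod_{i=1}^k\frac{\mathbf{Pr}[W_i=w_i\mid\pi(W_i)]\big|_{\mathcal Z=z}}{\mathrm u_i},\qquad \mu=\mathbf E\zeta .$$

The product formula for the joint distribution gives

$$\mathbf{Pr}[\mathcal W=w]=\mu\prod_{i=1}^k\mathrm u_i .\tag{1}$$

Always $0\le\zeta\le1$. If $\mathrm u_i/\mathrm l_i\le\sigma$ for all $i$, as holds when the LVB is at most $\sigma$, then $\zeta\ge\sigma^{-k}$.

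We simulate a node $v\in\mathcal Z$ by drawing a uniform point of $[0,1)$ and setting $v=1$ when the point is less than $\mathbf{Pr}[v=1\mid\pi(v)]$. The possible thresholds divide $[0,1)$ into at most $2^{|\pi(v)|}+1$ half-open intervals, and only the interval containing the point matters. We call this interval the *noise* $\xi_v$ of $v$. The noises are independent and determine $z$. Thus $\zeta=F(\xi)$ for a function $F$ computable in polynomial time.

For $B\subseteq\mathcal Z$, let $\Omega_B$ be the set of values of $\xi_B=(\xi_v)_{v\in B}$, and let $\nu_B$ be its distribution. Put

$$\|B\|=\sum_{v\in B}\bigl(1+|\pi(v)|\bigr).$$

Then $|\Omega_B|\le2^{\|B\|}$.

### 3.2 The Block Generator

The generator has an error parameter $0<\eta\le1$ and two integer parameters,

$$1\le h\le d-1,\qquad 1\le g\le\log t .$$

The parameter $h$ locates the cut, and $g$ trades the number of blocks against their complexity. The main case is $h=\lfloor d/2\rfloor$ and $g=1$. The seed length will be proportional to

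$$\ell(\eta)=6^g\,k\,t^{d-h}+\frac{t^h}{g}\log\frac{k\,t^d}{\eta}.\tag{2}$$

The *height* of a node is the number of arcs on a longest path ending at it. Let $L$ be the set of nodes of $\mathcal Z$ of height at most $h$, and let $H=\mathcal Z\setminus L$. The *cut* $C$ consists of the nodes of $L$ that have a child in $H\cup\mathcal W$. Parents of nodes of $L$ lie in $L$, and parents of nodes of $H\cup\mathcal W$ lie in $H\cup C$. For $v\in L$, let $A(v)$ consist of $v$ and its ancestors.

Define the *cost* of a set $B\subseteq L$ by

$$\kappa(B)=\sum_{c\in C}\bigl(2^{|B\cap A(c)|}-1\bigr)+\sum_{v\in B}\bigl(1+|\pi(v)|\bigr)\,2^{|B\cap A(v)|-1}.$$

Note that $\|B\|\le\kappa(B)$. Set

$$a=2kt^{d-h},\qquad b=2t^h,\qquad m=\lceil b/g\rceil,\qquad K=3\cdot6^g a,$$

$$s=\Bigl\lceil\log\frac{6m+2}{\eta}\Bigr\rceil,\qquad R=K+s .$$

The generator, shown in Figure 1, uses two standard tools. The first is an extractor $\mathrm{Ext}:\{0,1\}^{4R}\times\{0,1\}^\lambda\to\{0,1\}^R$ with $\lambda=O(\log R+s)$ (Section A.1). The second is, for each $B$ with $\|B\|\le K$, a map $\mathrm{dec}_B:\{0,1\}^R\to\Omega_B$. This map sends the uniform distribution to within total variation distance $2^{-s}$ of $\nu_B$ (Section A.2).

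> **Preprocessing:** Partition $L$ into blocks $B_1,\dots,B_M$ with $M\le3m$ and $\kappa(B_j)\le K$ (Lemma 3).
>
> **Seed:** $x\in\{0,1\}^{4R}$, $\;y_0\in\{0,1\}^R$, and $y_1,\dots,y_M\in\{0,1\}^\lambda$.
>
> $\xi_H\leftarrow\mathrm{dec}_H(y_0)$
>
> For $j=1$ to $M$: $\;\xi_{B_j}\leftarrow\mathrm{dec}_{B_j}(\mathrm{Ext}(x,y_j))$
>
> **Output:** $\xi$

Figure 1: The block generator $G_\eta$.

#### 3.2.1 Proof of Correctness

We begin with the sizes of the two halves of the network.

**Lemma 1** *We have $|C|\le a$, $\|H\|\le2a$ and $\|L\|\le2ab$. Moreover, $|A(v)|\le b$ for every $v\in L$.*

PROOF A node of $H$ has height at least $h+1$, so it reaches $\mathcal W$ in at most $d-h-1$ arcs. Hence

$$|H\cup\mathcal W|\le k(1+t+\dots+t^{d-h-1})\le a/t .$$

Each of these nodes has at most $t$ parents. This gives $|C|\le a$ and $\|H\|\le(1+t)a/t\le2a$.

Let $v\in L$. Every node of $A(v)$ reaches $v$ in at most $h$ arcs, so $|A(v)|\le2t^h=b$. Those that have a parent reach $v$ in at most $h-1$ arcs, so at most $t\cdot2t^{h-1}=b$ arcs end in $A(v)$. Thus $\|A(v)\|\le2b$.

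Every node of $L$ has a path to $\mathcal W$, and the last node of $L$ on that path lies in $C$. The sets $A(c)$ with $c\in C$ therefore cover $L$, and $\|L\|\le2ab$. □

A *subfunction on $B$* is a function $\Omega_B\to[0,1]$ obtained from $F$ by fixing all noises outside $B$.

**Lemma 2** *For every $B\subseteq L$, there are at most $2^{\kappa(B)+3a}$ subfunctions on $B$.*

PROOF Fix the noises outside $B$. For $u\in\{0,1\}^B$, force the nodes of $B$ to take the values $u$, and evaluate every other node of $L$ from its parents and its fixed noise. Let $z_v(u)$ be the resulting value of $v\in L$. It depends only on the coordinates of $u$ in $B\cap A(v)$.

Record the following data.

1. For each $c\in C$, the truth table of $z_c$ on the coordinates $B\cap A(c)$. Each table takes $2^{|B\cap A(c)|}$ bits.
2. For each $v\in B$ and each $p\in\pi(v)$, the truth table of $z_p$ on the coordinates $(B\cap A(v))\setminus\{v\}$. These coordinates include $B\cap A(p)$. Each table takes $2^{|B\cap A(v)|-1}$ bits.
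3. The noise $\xi_H$, which takes at most $2a$ bits.

The format of the record does not depend on the fixed noises. Its length is at most $\kappa(B)+|C|+2a\le\kappa(B)+3a$. It remains to show that the record determines the subfunction.

Given $\xi_B$, let $u^*$ be the values that the nodes of $B$ take in the ordinary simulation. By induction in topological order, $z_v(u^*)$ is the value of $v$ in that simulation for every $v\in L$.

We recover $u^*$ from the record, also in topological order. On reaching $v\in B$, we know $u^*$ on $(B\cap A(v))\setminus\{v\}$. Item 2 gives the values of the parents of $v$, and these values together with $\xi_v$ give $u^*_v$. Once $u^*$ is known, item 1 gives the values of $C$, and item 3 then gives the values of $H$. The values of $C\cup H$ determine $\zeta$. □

**Lemma 3** *In deterministic time polynomial in $N$ and $m$, we can partition $L$ into at most $3m$ blocks, each of cost at most $K$.*

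PROOF Color the nodes of $L$ independently and uniformly with $m$ colors, and let $D_1,\dots,D_m$ be the color classes. If $A\subseteq L$ and $|A|\le b$, then

$$\mathbf E\,2^{|D_j\cap A|}=(1+1/m)^{|A|}\le e^{b/m}\le e^g .$$

We bound the mean of $\sum_j\kappa(D_j)$. Since $e^{b/m}-1\le(b/m)e^g$, the sums over $C$ contribute at most $m\cdot a\cdot(b/m)e^g=abe^g$. Each node $v$ appears in exactly one of the second sums. Given its color $j$, the factor $2^{|D_j\cap A(v)|-1}$ has mean at most $e^g$. The second sums therefore contribute at most $\|L\|e^g\le2abe^g$. Because $6^g/g\ge e^g$,

$$\mathbf E\sum_j\kappa(D_j)\le3abe^g\le Km .$$

The total cost is a linear combination of polynomially many products in which each factor depends on the color of a different node. We can thus compute its conditional mean exactly under any partial coloring. Color the nodes one at a time without increasing this mean. The resulting coloring has $\sum_j\kappa(D_j)\le Km$.

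We now split the expensive classes. For disjoint sets $B$ and $B'$,

$$\kappa(B\cup B')\ge\kappa(B)+\kappa(B').\tag{3}$$

For the first sum in $\kappa$, this follows from $2^{i+j}-1\ge(2^i-1)+(2^j-1)$. In the second sum, the term of a node can only grow when the set grows. Also, a single node has cost at most $a+1+t\le2a\le K$.

Scan the nodes of a class $D_j$, keeping a set $S$ that is initially empty. Add the next node $v$ to $S$ if $\kappa(S\cup\{v\})\le K$. Otherwise output $S$ and $\{v\}$ as two blocks, and reset $S$ to be empty. At the end, output $S$ if it is nonempty.

Every block has cost at most $K$. The sets $S\cup\{v\}$ that cause resets are disjoint and have cost greater than $K$. By (3), there are at most $\kappa(D_j)/K$ of them. The number of blocks is therefore at most $\sum_j(2\kappa(D_j)/K+1)\le3m$. □

**Theorem 4** *The generator $G_\eta$ has seed length $O(\ell(\eta))$, with an absolute implied constant, and runs in time polynomial in $N$ and $\ell(\eta)$. On a uniformly random seed,*

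$$\bigl|\mathbf EF(G_\eta)-\mu\bigr|\le\eta .$$

PROOF The seed has $5R+M\lambda$ bits. We have $K=O(6^gkt^{d-h})$, and $M=O(t^h/g)$ because $t^h/g\ge1$. Since $6^g\le t^3$, each of $\log K$, $s$ and $\lambda$ is $O(\log(kt^d/\eta))$. This gives the seed length. The running time follows from Lemma 3 and Sections A.1 and A.2.

Call $x\in\{0,1\}^{4R}$ *good* if, for every $j$ and every subfunction $f$ on $B_j$,

$$\Bigl|\mathbf E_{y}f\bigl(\mathrm{dec}_{B_j}(\mathrm{Ext}(x,y))\bigr)-\mathbf E_{U}f\bigl(\mathrm{dec}_{B_j}(U)\bigr)\Bigr|\le2^{-s},$$

where $y\in\{0,1\}^\lambda$ and $U\in\{0,1\}^R$ are uniform. By Lemma 2, each block has at most $2^{K+3a}\le2^{2K}$ subfunctions. By Lemma 10 in the appendix, each subfunction excludes at most $2^{2R+1}$ strings $x$. Since $2M\le6m\le2^s$, the number of strings that are not good is at most

$$M\,2^{2K}\,2^{2R+1}\le2^{s+2K+2R}=2^{4R-s}.$$

Fix a good $x$. The vectors $\xi_H,\xi_{B_1},\dots,\xi_{B_M}$ that the generator outputs are now independent. Replace their distributions by $\nu_H,\nu_{B_1},\dots,\nu_{B_M}$, one at a time.

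The replacement for $H$ changes the mean of $F$ by at most $2^{-s}$. For $B_j$, condition on all the other vectors. Whatever their values, $F$ becomes a subfunction on $B_j$. Its mean changes by at most $2^{-s}$ because $x$ is good, plus $2^{-s}$ for the error of $\mathrm{dec}_{B_j}$. After all replacements the mean is $\mu$.

The strings $x$ that are not good contribute at most $2^{-s}$ more. The total error is at most $(2M+2)2^{-s}\le(6m+2)2^{-s}\le\eta$. □

### 3.3 The Bounded-Variance Algorithm, Revisited

We can now keep the worst-case sample bound of [7, Corollary 2], up to a constant factor, while using few random bits in total.

**Corollary 5** *Suppose that $\mathrm u_i/\mathrm l_i\le\sigma$ for all $i$, and let $\ell=\ell(\epsilon\sigma^{-k})$. We can approximate $\mathbf{Pr}[\mathcal W=w]$ within relative error $\epsilon$, with failure probability at most $\delta$, from $O(\sigma^k\epsilon^{-2}\log(2/\delta))$ samples. Each sample takes time polynomial in $N$ and $\ell$. The whole computation uses $O(\ell\log(2/\delta))$ random bits.*

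PROOF Let $\eta=\epsilon\sigma^{-k}/3$ and $\mu'=\mathbf EF(G_\eta)$. By Theorem 4, $|\mu'-\mu|\le\epsilon\mu/3$. The variable $F(G_\eta)$ lies in $[\sigma^{-k},1]$, so $\mu'\ge\sigma^{-k}$ and its variance is at most $\mu'$.

Average this variable over $T=\lceil36\sigma^k/\epsilon^2\rceil$ pairwise independent seeds. These can be generated from $O(\ell+\log T)=O(\ell)$ random bits [3]. By Chebyshev's inequality, the average differs from $\mu'$ by more than $\epsilon\mu'/3$ with probability at most $9/(T\epsilon^2\mu')\le1/4$. Otherwise it lies between $(1-\epsilon/3)^2\mu$ and $(1+\epsilon/3)^2\mu$, and hence within $\epsilon\mu$ of $\mu$. Take the median of $O(\log(2/\delta))$ independent averages and apply (1). □

## 4 Deterministic Approximation

We remove the remaining randomness by enumerating the seeds of the block generator.

### 4.1 The Deterministic Block Algorithm

Theorem 4 controls the absolute error. To obtain a relative approximation without knowing $\mu$, we halve $\eta$ until the estimate is large in comparison with it. The algorithm, shown in Figure 2, does not need the LVB as input.

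> **Input:** a belief network, $\mathcal W=w$, $\epsilon$, and the parameters $h$ and $g$
>
> For $\eta=1/2,\,1/4,\,1/8,\dots$:
>
> $\quad\phi\leftarrow$ the average of $F(G_\eta)$ over all seeds
>
> $\quad$If $\phi\ge(1+1/\epsilon)\eta$, leave the loop.
>
> **Output:** $\phi\prod_{i=1}^k\mathrm u_i$

Figure 2: The deterministic block algorithm.

### 4.2 Proof of the Running Time

**Theorem 6** *Let a belief network have depth at most $d$ and in-degree at most $t$. Let $|\mathcal W|=k$ and $\mathbf{Pr}[\mathcal W=w]>0$, and put $\mu=\mathbf{Pr}[\mathcal W=w]/\prod_i\mathrm u_i$. For all integers $1\le h\le d-1$ and $1\le g\le\log t$, the deterministic block algorithm approximates $\mathbf{Pr}[\mathcal W=w]$ within relative error $\epsilon$ in time*

$$N^{O(1)}\exp\left(O\Bigl(6^g\,k\,t^{d-h}+\frac{t^h}{g}\log\frac{k\,t^d}{\epsilon\mu}\Bigr)\right).$$

*The implied constants are absolute. If $\mathrm u_i/\mathrm l_i\le\sigma$ for all $i$, then $1/\mu$ may be replaced by $\sigma^k$.*

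PROOF In every round, $|\phi-\mu|\le\eta$ by Theorem 4. When the algorithm stops, $\mu\ge\phi-\eta\ge\eta/\epsilon$, so $|\phi-\mu|\le\epsilon\mu$. By (1), the output is correct.

If $\eta\le\epsilon\mu/3$, then $\phi\ge(3/\epsilon-1)\eta\ge(1+1/\epsilon)\eta$, and the algorithm stops. Every round therefore has $\eta\ge\epsilon\mu/6$, and there are at most $\log(6/(\epsilon\mu))=O(\ell(\epsilon\mu))$ rounds.

Each round evaluates $F(G_\eta)$ on $2^{O(\ell(\epsilon\mu))}$ seeds. Each evaluation takes time polynomial in $N$ and $\ell(\epsilon\mu)$. The values of $F$ have a common denominator of $N^{O(1)}$ bits, so we can compute the average exactly. The last assertion follows from $\zeta\ge\sigma^{-k}$. □

**Corollary 7** *Fix $d\ge2$, and consider networks of depth at most $d$ with $N=n^{O(1)}$. Let $k=|\mathcal E|+1$, and suppose that the tables of $X$ and of the nodes in $\mathcal E$ satisfy the local variance bound $\sigma$. We can approximate $\mathbf{Pr}[X=x\mid\mathcal E=e]$ deterministically within relative error $\epsilon$ in time $2^{O(k\Lambda)}$, where*

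1. *$\Lambda=(\log n)^{(d+1)/2}$, if $d$ is odd and $\sigma,1/\epsilon\le n^{O(1)}$;*
2. *$\Lambda=(\log n)^{d/2+1}/\log\log n$, if $d$ is even and $\sigma,1/\epsilon\le n^{O(1)}$;*
3. *$\Lambda=(\log n)^{d/2}\log\log n$, if $d$ is even and $\sigma,1/\epsilon\le(\log n)^{O(1)}$.*

*For constant $k$, we can also obtain such an approximation in randomized polynomial time, with failure probability at most $\delta$, from $O(\Lambda\log(2/\delta))$ random bits.*

PROOF Since the tables have polynomial size, we may take $t=\Theta(\log n)$. Apply Theorem 6 to $\{X\}\cup\mathcal E$ and, if it is nonempty, to $\mathcal E$. Use error $\epsilon/3$ and $h=\lfloor d/2\rfloor$. The logarithm in Theorem 6 is $O(kt)$ in the first two cases and $O(k\log t)$ in the third.

In case 1, take $g=1$. Both terms in the exponent are $O(kt^{(d+1)/2})$.

In case 2, take $g=\lceil(\log t)/3\rceil$. Then $6^g=O(t^{0.9})$, and the exponent is $O(kt^{d/2+0.9}+kt^{d/2+1}/\log t)$.

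In case 3, take $g=1$. The exponent is $O(kt^{d/2}\log t)$.

The last assertion follows from Corollary 5 with the same parameters. □

Theorem 6 also applies when the depth grows with $n$. Suppose that $k$ is constant, that $t=O(\log n)$, and that $N$, $\sigma$ and $1/\epsilon$ are polynomial. For a constant $0<\gamma<1$ and $d\le(2-2\gamma)\log_tn$, the choice $h=\lfloor d/2\rfloor$, $g=1$ gives time $2^{n^{1-\gamma+o(1)}}$. The bound for summation over ancestors is already exponential at depth $\log_tn$.

## 5 Complexity of Further Improvement

We now show that two natural strengthenings of Corollary 7 would have consequences well beyond belief networks, even when the LVB is close to 1.

Fix a rational $\sigma>1$, and let $\mathcal N(d,\sigma)$ be the class of networks with depth at most $d$, in-degree at most $\log n$ and LVB at most $\sigma$. For $\alpha\ge1$, call an algorithm *$\alpha$-fast* if it is deterministic and runs in time $2^{O((\log n)^\alpha)}N^{O(1)}$.

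Put $\theta=(\sigma-1)/(\sigma+1)$. A network whose table entries all lie in $[(1-\theta)/2,(1+\theta)/2]$ has LVB at most $\sigma$. The *sign* of a node is $+1$ when its value is 1, and $-1$ otherwise.

The first result concerns exact inference.

**Theorem 8** *If an $\alpha$-fast algorithm computes $\mathbf{Pr}[X=1]$ exactly on $\mathcal N(d,\sigma)$, then satisfiability of 3-CNF formulas with $Q$ clauses can be decided in time $2^{O(Q^{\alpha/d})}$.*

PROOF Let $p=\lceil Q^{1/d}\rceil$. Create a uniformly distributed root for each variable that occurs in the formula. Take a complete $p$-ary tree with $p^{d-1}$ leaves, directed toward its top node $X$. Distribute the clauses among the leaves, at most $p$ to each. The parents of a leaf are the variables in its clauses.

The sign of a leaf has conditional mean $\theta$ if all its clauses hold, and 0 otherwise. The sign of any other tree node has conditional mean $\theta$ times the product of the signs of its parents.

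Given the roots, disjoint subtrees are independent. If the tree has $T$ nodes, induction shows that the sign of $X$ has mean $\theta^T$ times the fraction of satisfying assignments. Thus $\mathbf{Pr}[X=1]>1/2$ exactly when the formula is satisfiable.

The in-degree is at most $3p$. For large $Q$, we can add isolated uniform roots until $n=2^{3p}$. The network then lies in $\mathcal N(d,\sigma)$ and has length $2^{O(p)}$. The algorithm takes time $2^{O(p^\alpha)}$ on it. □

The recently reported subexponential algorithm for sparse 3-SAT saves a factor of $\sqrt{\log Q}$ in the exponent (see the account in [4]). An exact inference algorithm with $\alpha<d$ would save a power of $Q$.

The second result concerns approximation. A *$(d,f)$-formula* is a formula of depth at most $d$ whose gates compute arbitrary Boolean functions of at most $f$ inputs. The class $\mathbf E^{\mathbf{NP}}$ consists of the languages decidable on inputs of length $r$ in time $2^{O(r)}$ with an **NP** oracle. We use Williams's method of deriving lower bounds from algorithms [20], in the form given by Ben-Sasson and Viola [2].

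**Theorem 9** *Let $d\ge2$ and $\alpha\ge1$, and let $\beta$ be a rational number with $0<\beta<1/\alpha$. Write $f=\lceil r^\beta\rceil$.*

1. *Suppose that, for every constant $q$, some $\alpha$-fast algorithm approximates $\mathbf{Pr}[X=1]$ on $\mathcal N(d,\sigma)$ within absolute error $(\log n)^{-q}$. Then some language in $\mathbf E^{\mathbf{NP}}$ has no $(d,f)$-formula at infinitely many lengths $r$. For every $c<d\beta$, this language has no formulas of size $O(r^c)$ over the full binary basis.*
2. *Suppose that, for every constant $q$, some $\alpha$-fast algorithm approximates $\mathbf{Pr}[X=1]$ on $\mathcal N(2,\sigma)$ within absolute error $n^{-q}$. Then some language in $\mathbf E^{\mathbf{NP}}$ has, at infinitely many lengths $r$, no circuit of any depth with $f$ arbitrary gates of fan-in at most $f$.*

PROOF By the nondeterministic time hierarchy [21], there is a unary language $\mathcal L$ in $\mathbf{NTIME}(2^j)$ that is not in $\mathbf{NTIME}(2^{j/2})$. Apply the theorem of Section A.4 to $\mathcal L$. On input $1^j$, it gives $r=c_0j$ and a test with $Q=r^{O(1)}$ clauses, applied to a proof $\Pi:\{0,1\}^r\to\{0,1\}$.

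Define a language $\mathcal L'$ whose truth table at length $r=c_0j$ is the lexicographically first proof that passes the test for every $z$. At lengths with no such proof, $\mathcal L'$ is empty. We can find this proof bit by bit with $2^{O(r)}$ queries to **NP**, each of length $2^{O(r)}$. Hence $\mathcal L'\in\mathbf E^{\mathbf{NP}}$.

Suppose that, at all large lengths, $\mathcal L'$ has the $(d,f)$-formulas of part 1 or the circuits of part 2. We decide $\mathcal L$ nondeterministically as follows. Guess such a device for $\Pi$, using $2^fr^{O(1)}$ bits. For each clause, estimate within $\gamma=\delta_0/(3Q)$ the probability over $z$ that the clause fails. Accept if every estimate is at most $\gamma$.

If $1^j\in\mathcal L$, some guess makes all these probabilities 0, and we accept. If $1^j\notin\mathcal L$, then under every guess some clause fails with probability at least $3\gamma$, and we reject. It therefore suffices to compute each estimate in time $2^{o(r)}$, which contradicts the choice of $\mathcal L$.

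*Part 1.* The failure of a clause is a function of three copies of the guessed formula, each composed with a projection. Merge the three top gates, and absorb negations and constants into the gates. The result is a $(d,3f)$-formula $\Psi(z)$.

We simulate $\Psi$ with von Neumann's redundancy method [16]. Create $r$ uniform roots for $z$, and an odd number $J$ of copies of every gate. The parents of a copy are the roots that feed the gate and all copies of the gates that feed it. A copy reads each input gate by majority vote, applies its gate function, and flips the result independently with probability $(1-\theta)/2$. Let $X$ be one copy of the top gate, and let $Y$ be its result before the flip.

There are $r^{O(1)}$ gates. By Hoeffding's inequality, some $J=O(\log r)$ ensures that, with probability at least $1-\gamma/2$, fewer than half the copies of every gate flip. Thus

$$\bigl|\mathbf{Pr}[Y=1]-\mathbf{Pr}[\Psi=1]\bigr|\le\frac\gamma2,\qquad \mathbf{Pr}[X=1]=\frac{1-\theta}{2}+\theta\,\mathbf{Pr}[Y=1].$$

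For large $r$, pad the network with isolated uniform roots to $n=2^{3fJ}$ nodes. It then lies in $\mathcal N(d,\sigma)$. We need $\mathbf{Pr}[X=1]$ within $\theta\gamma/2$. This is at least $(\log n)^{-q}$ for a constant $q$, because $\log n\ge r^\beta$. The assumed algorithm takes time $2^{O((r^\beta\log r)^\alpha)}=2^{o(r)}$.

The statement about binary formulas follows from Lemma 12 in the appendix, since $O(r^{c/d})\le f$ for large $r$.

*Part 2.* The failure of a clause is determined by the values of the $3f$ gates in three copies of the guessed circuit. Fix a vector $v\in\{0,1\}^{3f}$ of proposed gate values. For each gate, check that it outputs its proposed value when its input gates take theirs. Each check reads at most $f$ bits of $z$.

Let $P_v$ be the probability that all checks pass. For every $z$, exactly one $v$ passes. The failure probability is therefore the sum of $P_v$ over the vectors $v$ that falsify the clause.

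To estimate $P_v$, use the depth-2 network from the proof of Theorem 8, with one leaf for each check. The sign of its top node has mean $\theta^{3f+1}P_v$. Pad the network to $n=2^{3f}$ nodes. An estimate of $\mathbf{Pr}[X=1]$ within $\theta^{3f+1}\gamma\,2^{-3f-1}$ gives $P_v$ within $\gamma\,2^{-3f}$. This tolerance is at least $n^{-q}$ for a constant $q$. The total time over all $v$ is $2^{3f}2^{O(f^\alpha)}=2^{o(r)}$. □

We compare these consequences with known lower bounds. If part 1 applied with $\alpha<d/2$, it would give a formula lower bound $r^c$ with $c>2$ over the full binary basis. Nechiporuk's bound [15] is $\Omega(r^2/\log r)$, and to our knowledge no exponent above 2 is known, even for $\mathbf E^{\mathbf{NP}}$.

For formulas with arbitrary gates of fan-in $f$, Hrubeš and Rao [10] prove the size bound $\Omega(r^2/(f\log r))$. At depth $d$ this gives $f\ge r^{2/(d+1)-o(1)}$. For odd $d$, any exponent $\alpha$ below our $(d+1)/2$ would improve that bound by a power of $r$.

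Finally, if part 2 applied with $\alpha<2$, then the product of the number of gates and the fan-in would have to exceed the trivial bound $r$ by a power of $r$. We know of no such bound. Its connection with time–space tradeoffs is discussed in [10].

## 6 Conclusions

For constant-depth belief networks without extreme conditional probabilities, we reduced the exponent of $\log n$ in deterministic approximate inference to at most $\lfloor d/2\rfloor+1$. The exponent is $10d+16$ in [7], and $d$ for summation over ancestors. When the LVB and the inverse error are polylogarithmic, we obtained $\lceil d/2\rceil+o(1)$. The same bounds govern the number of random bits that suffice for polynomial-time approximation.

We have not obtained deterministic polynomial time. Theorem 9 shows that smaller exponents would give new lower bounds, but it does not show that they are impossible. One gap also remains between our algorithm and that theorem. For even $d\ge4$ and inverse-polynomial error, our exponent is $d/2+1$, whereas Theorem 9 gives a superquadratic formula bound only for exponents below $d/2$.

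## Appendix

### A.1: Extractors

We use the following special case of a theorem of Guruswami, Umans and Vadhan.

EXTRACTOR THEOREM [9]: *For all positive integers $R$ and $s$, there is a map $\mathrm{Ext}:\{0,1\}^{4R}\times\{0,1\}^\lambda\to\{0,1\}^R$, with $\lambda=O(\log R+s)$, that is computable in time polynomial in $R$ and $s$ and has the following property. If a random string $x$ takes no value with probability greater than $2^{-2R}$, and $y$ is uniform and independent of $x$, then $\mathrm{Ext}(x,y)$ is within total variation distance $2^{-s}$ of uniform.*

The next lemma is Zuckerman's observation that extractors are samplers [22].

**Lemma 10** *For every $\varphi:\{0,1\}^R\to[0,1]$, at most $2^{2R+1}$ strings $x$ satisfy $|\mathbf E_y\varphi(\mathrm{Ext}(x,y))-\mathbf E\varphi|>2^{-s}$.*

PROOF Otherwise more than $2^{2R}$ strings deviate in the same direction. Choose $x$ uniformly among them. The mean of $\varphi(\mathrm{Ext}(x,y))$ then differs from $\mathbf E\varphi$ by more than $2^{-s}$, contrary to the Extractor Theorem. □

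### A.2: Discretization

**Lemma 11** *If $R\ge\|B\|+s$, there is a map $\mathrm{dec}_B:\{0,1\}^R\to\Omega_B$, computable in time polynomial in $N$ and $R$, whose output on a uniform input is within total variation distance $2^{-s}$ of $\nu_B$.*

PROOF Order $\Omega_B$ lexicographically. Divide $[0,1)$ into consecutive half-open intervals whose lengths are the probabilities under $\nu_B$. Read the input as an integer $i<2^R$, and output the element whose interval contains $i/2^R$. Each probability changes by at most $2^{-R}$, so the distance is at most $|\Omega_B|2^{-R}\le2^{-s}$.

Since $\nu_B$ is a product distribution, we can find the output one coordinate at a time. At each step, subdivide the current interval in the proportions of the next coordinate, and keep the part containing $i/2^R$. All endpoints are rationals of polynomial length. □

### A.3: Formula Decomposition

Decompositions of the following kind are standard; see, for example, [11]. The *size* of a binary formula is its number of leaves labeled by variables. Constant leaves are free.

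**Lemma 12** *Every formula of size $S\ge1$ over the full binary basis is equivalent to a $(d,10\lceil S^{1/d}\rceil)$-formula.*

PROOF Let $p=\lceil S^{1/d}\rceil$. We show by induction on $i$ that a formula of size at most $p^i$ has an equivalent $(i,10p)$-formula. For $i=1$, one gate suffices.

For $i>1$, call a node *heavy* if its subformula has size greater than $p^{i-1}$, and *light* otherwise. If the top node is light, apply the induction hypothesis. Otherwise the heavy nodes form a tree. At most $p$ heavy nodes have two light inputs, and hence at most $p$ have two heavy inputs. The remaining heavy nodes, each with one light input, form at most $2p$ paths.

Divide each path greedily into maximal segments whose light inputs have total size at most $p^{i-1}$. The light inputs of two consecutive segments have total size greater than $p^{i-1}$. There are therefore at most $2p+2p=4p$ segments.

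From each segment, form two formulas by replacing its heavy input with 0 and with 1. Their values determine the output of the segment as a function of its heavy input. Add the two light inputs of every heavy node that has no heavy input. We now have at most $10p$ formulas, each of size at most $p^{i-1}$, whose values determine the value of the whole formula. Use one gate for this dependence, and apply the induction hypothesis to its inputs. □

### A.4: Probabilistically Checkable Proofs

A *projection* is a map in which each output bit is a constant, an input bit, or the negation of an input bit.

PROJECTION PCP THEOREM [2]: *For every $\mathcal L\in\mathbf{NTIME}(2^j)$, there are an integer $c_0$, a rational $\delta_0>0$, and a polynomial-time algorithm with the following behavior. On an input of length $j$, with $r=c_0j$, the algorithm outputs projections $\tau_1,\dots,\tau_p:\{0,1\}^r\to\{0,1\}^r$ and a 3-CNF formula $\psi$ on $p$ variables, such that:*

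1. *If the input is in $\mathcal L$, then some $\Pi:\{0,1\}^r\to\{0,1\}$ satisfies $\psi(\Pi(\tau_1(z)),\dots,\Pi(\tau_p(z)))$ for every $z\in\{0,1\}^r$.*
2. *Otherwise, every $\Pi$ fails this test for at least a $\delta_0$ fraction of the strings $z$.*

Ben-Sasson and Viola obtain $r=j+O(\log j)$. The form above follows by padding the addresses and the random string.
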